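\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\se}{\sigma_{\varepsilon}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
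\DeclareMathOperator{\Cov}{Cov}
\title{The Optimal Bias--Variance Tradeoff\\ for Learning Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much variance is needed to reduce the bias, over all estimators, when learning a random network of any fixed depth with smooth activations and widths proportional to the input dimension $d$. For $M\le d^{2-\delta}$ samples the optimal tradeoff is given by an explicit formula and is attained by a kernel method. The exponent $2$ is sharp. Removing the bias in degree $k$ costs variance $(\Sigma+o(1))d^k/(k!M)$, with $\Sigma$ explicit, although the network has only $O(d^2)$ parameters. This gives the exact asymptotic error of unbiased estimation, which can exceed the Cram\'er--Rao bound by any power of $d$. It also shows that an average of arbitrary learners, trained on disjoint samples of this size, suffers from the same curse of dimensionality as kernel regression. The proof combines a cumulant expansion of the posterior mean with an algebraic property of sums of few products of polynomials.
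\end{abstract}

\section{Introduction}

Whether neural networks are subject to a bias--variance tradeoff is an old question \cite{GBD}, reopened by the success of overparametrized models \cite{BHMM}. Most answers concern a particular algorithm. Seroussi and Zeitouni \cite{SZ} gave one that applies to all algorithms. They considered data generated by a network whose widths are proportional to the input dimension $d$. From the Cram\'er--Rao (CR) inequality they deduced that an unbiased estimator based on $M$ samples has error at least $\se^2/M$ times the rank of the Fisher information, and they showed that this rank has order $d^2$ for nonlinear activations. Good estimators are therefore biased when $M\ll d^2$.

This leaves open how large the bias must be, how much variance it takes to reduce it, and whether the CR bound has the right order. Bounds on the generalization error do not settle these questions, since they concern only the sum of the squared bias and the variance.

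We answer the three questions at every fixed depth, for $d\lesssim M\le d^{2-\delta}$. Let $\cB$ denote the squared bias and $\cV$ the variance. We prove that, uniformly in $K\ge1$,
\[
\inf_{\text{all estimators}}\Big(\cB+\frac{\cV}{K}\Big)
=\sum_{k\ge1}\frac{\xi_k}{1+KM\xi_k\,k!/(\Sigma d^k)}+o(1).
\]
Here $\xi_k$ are the Taylor coefficients of the infinite-width kernel and $\Sigma$ is an effective noise level. The number of parameters does not appear. An estimator with small bias pays for all $d^k/k!$ coefficients of degree $k$, as though they were unrelated to each other.

For example, take three hidden layers with quadratic activation and $M\asymp d$. The CR bound is $O(d)$, while the best unbiased estimator has error of order $d^7$. For the $\tanh$ activation, vanishing bias forces the variance to exceed every power of $d$.

The left side above is also the best error attainable by averaging $K$ learners that see $M$ samples each. Such an ensemble gains nothing over a kernel method, whatever the learners compute. In contrast, one learner with $M\gg d^2$ samples can achieve vanishing error.

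\subsection{Related literature}

The case $K=1$ is the Bayes error. For two layers and $M\asymp d$ it was bounded from below in \cite{SZ}. Its value for deep networks was predicted in \cite{CKZ}. The prediction was proved in \cite{CTBB} for odd activations, general output channels and $M=o(d^{3/2})$. For $M\asymp d^2$ the posterior does learn features; see the replica analysis in \cite{BCNPS}. These works compute errors up to an additive $o(1)$. The tradeoff depends on components of the posterior mean whose squared norm is $M/d^k$, and it requires their size up to a factor $1+o(1)$, for every $k$.

Lower bounds on the bias--variance tradeoff that hold for all estimators are known for white noise and sparse models \cite{Low,DSH}, and singular problems may have no unbiased estimator of finite variance \cite{LB}. The paper \cite{DSH} is motivated by the question for neural networks, but treats other models. Bias, variance and the effect of averaging have been computed for specific linear methods \cite{ZDW,dRBK}. The need for $d^k$ samples to learn degree $k$ is familiar for kernel regression \cite{GMMM,BCP}, where it reflects a limitation of the algorithm. We are not aware of an earlier determination of the optimal tradeoff for a nonlinear network.

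Our proof uses several known ideas. We reveal all layers but one, as in \cite{SZ}. The expression of cumulants by iterated Gaussian integration by parts is from \cite{NP}. Schramm and Wein \cite{SW} bound low-degree polynomial estimators by sums of squared cumulants; Lemma \ref{lem:exp} is an analogue for all estimators, with a remainder. The power counting for derivative tensors follows \cite{DG}, and we justify it with a class of vectors modeled on tensor programs \cite{GY}. Lemma \ref{lem:alg} relates the strength of a polynomial \cite{AH} to eigenregularity \cite{DS}.

\subsection{Organization}

Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:upper} evaluates a linear estimator that attains the bound. Section \ref{sec:proofs} contains the proof of the lower bound and of its consequences. Estimates on random networks and random matrices are collected in the appendices.

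\subsection{Notation}

The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $\hat x=x/|x|$. The norm of $\mathcal H=L^2(\mathcal N(0,I_d))$ is $\|\cdot\|$. Joint cumulants are denoted by $\kappa$. Limits are taken as $d\to\infty$, and constants $C$ do not depend on $d$.

For a random variable $\zeta$ and a deterministic $a\ge0$, we write $\zeta\prec a$ if $(\E|\zeta|^q)^{1/q}\le C_{q,c}\,d^{c}a$ for all $q\ge1$ and $c>0$. For families of variables the constants are uniform. This relation is preserved by sums, conditional expectations, bounded products, and maxima of polynomially many terms.

For a standard Gaussian vector $w$ and a tensor $A$ of order $k$, we let $H_k(A;w)$ be the Hermite polynomial of degree $k$ such that
\begin{equation}\label{eq:herm}
\E[H_k(A;w)F(w)]=\langle A,\E\nabla^kF(w)\rangle/\sqrt{k!}
\end{equation}
for smooth $F$. Then $\E H_k(A;w)^2\le|A|^2$, with equality if $A$ is symmetric. Throughout, a \emph{smooth} function is a $C^\infty$ function whose derivatives of all orders grow at most polynomially.

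\section{Model and problem statement}\label{sec:model}

\subsection{A general learning model}

The training set is $Z=(X,y)$, where $X=(x_1,\dots,x_M)$ and
\[
y_\mu=f_\theta(x_\mu)+\varepsilon_\mu,\qquad x_\mu\sim\mathcal N(0,I_d),\qquad \varepsilon_\mu\sim\mathcal N(0,\se^2).
\]
The inputs, the noises and the random parameter $\theta$ are independent, and $\se>0$ is fixed. We often write $f=f_\theta$. An \emph{estimator} is a measurable map $g=g(Z)\in\mathcal H$ with $\E\|g\|^2<\infty$. Its squared bias and variance are
\[
\cB(g)=\E\big\|\E[g\mid\theta]-f_\theta\big\|^2,\qquad
\cV(g)=\E\big\|g-\E[g\mid\theta]\big\|^2 .
\]
Their sum is the generalization error. Both are averaged over $\theta$, so a lower bound cannot be obtained by looking at a single degenerate parameter. We study
\[
R_K=\inf_g\big(\cB(g)+\cV(g)/K\big),\qquad K\ge1 .
\]
As $K$ increases from $1$ to $\infty$, this interpolates between Bayes estimation and unbiased estimation.

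\subsection{The feed-forward setup}

Fix $L\ge2$. Let $N_0=d$, $N_L=1$, and $\theta=(W^{(1)},\dots,W^{(L)})$ with $W^{(l)}\in\R^{N_l\times N_{l-1}}$. The network is $f_\theta(x)=q^L$, where
\[
q^1=W^{(1)}x/\sqrt d,\qquad q^{l+1}=W^{(l+1)}\sigma_l(q^l)/\sqrt{N_l},
\]
and $\sigma_l$ acts on each coordinate.

\begin{assumption}\label{as:1}
The weights are independent standard Gaussians. The activations $\sigma_1,\dots,\sigma_{L-1}$ are fixed, smooth and nonconstant.
\end{assumption}

Other variances of the weights and inputs can be absorbed in the activations. The assumption covers $\tanh$, the sigmoid, softplus, GELU and polynomials. It does not cover ReLU.

\begin{assumption}\label{as:2}
We have $N_l/d\to\beta_l\in(0,\infty)$ for $1\le l<L$, and $d/M\to\gamma\in[0,\infty)$. Moreover, $M\le d^{2-\delta}$ for a fixed $\delta>0$.
\end{assumption}

Put $\cK_0(\rho)=\rho$ and $\cK_l(\rho)=\E\sigma_l(u)\sigma_l(v)$, where $(u,v)$ is centered Gaussian with both variances $\cK_{l-1}(1)$ and covariance $\cK_{l-1}(\rho)$. The infinite-width kernel is
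\[
\cK(\rho)=\cK_{L-1}(\rho)=\sum_{k\ge0}\xi_k\rho^k .
\]
By the Hermite expansions of the $\sigma_l$, it is a composition of nonconstant power series with nonnegative coefficients. Hence $\xi_k\ge0$ and $\sum_k\xi_k<\infty$. If all activations are polynomials, $\cK$ has degree $p=\prod_l\deg\sigma_l$. Otherwise infinitely many $\xi_k$ are positive.

Let $\Sigma$ be the unique positive solution of
\begin{equation}\label{eq:Sigma}
\Sigma=\Sigma_0+\frac{\xi_1\gamma\Sigma}{\xi_1+\gamma\Sigma},\qquad \Sigma_0=\se^2+\sum_{k\ge2}\xi_k ,
\end{equation}
where the fraction is zero if $\gamma\xi_1=0$. Finally, set
\[
v_k=\frac{\Sigma\, d^k}{k!\,M},\qquad \lambda_k=\frac{\xi_k}{v_k}.
\]

\section{Main results}\label{sec:main}

Assumptions \ref{as:1} and \ref{as:2} are in force unless stated otherwise.

\begin{theorem}\label{thm:main}
As $d\to\infty$,
\begin{equation}\label{eq:main}
\sup_{K\ge1}\ \Big|R_K-\sum_{k\ge1}\frac{\xi_k}{1+K\lambda_k}\Big|\longrightarrow0 .
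\end{equation}
The same holds if the estimators are required to be linear in $y$. It also holds if they are allowed to depend arbitrarily on $Z$ and on the true weights $W^{(2)},\dots,W^{(L)}$.
\end{theorem}

\begin{remark}
For $K=1$ the theorem says that the Bayes error converges to $\Sigma-\se^2$. For Gaussian noise and smooth activations, this extends the formula of \cite{CKZ,CTBB} to all $M\le d^{2-\delta}$.
\end{remark}

\begin{remark}\label{rem:sharp}
The exponent $2$ in Assumption \ref{as:2} cannot be increased. If $M/d^2\to\infty$, then $R_K\le R_1\to0$ by Lemma \ref{lem:cons}. For $K=1$ and $M=o(d^3)$, however, the series in \eqref{eq:main} is at least $\sum_{k\ge3}\xi_k-o(1)$. We do not determine the tradeoff in the critical regime $M\asymp d^2$.
\end{remark}

\subsection{Special cases}

\subsubsection{A prescribed variance}

On a logarithmic scale of variances, the smallest possible bias decreases in steps, one for each degree. The next result gives the shape of each step.

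\begin{corollary}\label{cor:front}
Fix $k\ge2$ with $\xi_k>0$, and $t\in[0,1]$. Every sequence of estimators with $\cV(g)\le(t^2+o(1))v_k$ satisfies
\[
\cB(g)\ge\xi_k(1-t)^2+\sum_{m>k}\xi_m-o(1).
\]
There is a sequence of estimators for which both relations are equalities.
\end{corollary}

\subsubsection{Ensembles}

\begin{corollary}\label{cor:ens}
Let $Z_1,\dots,Z_K$ be training sets of size $M$, drawn independently from the same network. Uniformly in the integer $K\ge1$,
\[
\inf_{g_1,\dots,g_K}\E\Big\|\frac1K\sum_{i=1}^Kg_i(Z_i)-f_\theta\Big\|^2=\sum_{k\ge1}\frac{\xi_k}{1+K\lambda_k}+o(1).
\]
In particular, the error is at least $\sum_{m\ge k}\xi_m-o(1)$ whenever $KM=o(d^k)$.
\end{corollary}

For a non-polynomial activation, no polynomial number of such learners can therefore be averaged to vanishing error. If the samples are pooled, $KM\gg d^2$ is enough, by Remark \ref{rem:sharp}.

\subsection{Unbiased estimators}

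\begin{theorem}\label{thm:unb}
\begin{enumerate}
\item[(a)] Suppose that the activations are polynomials and $p=\prod_l\deg\sigma_l\ge2$. Every sequence of estimators with $\cB(g)\to0$ satisfies
\[
\cV(g)\ge(1+o(1))\frac{\Sigma\,d^p}{p!\,M}.
\]
Equality is attained by an estimator with $\E[g\mid\theta]=f_\theta$ for every $\theta$.
\item[(b)] If some activation is not a polynomial, then $\cB(g)\to0$ implies $\cV(g)/d^A\to\infty$ for every $A$.
\end{enumerate}
\end{theorem}

The rank of the Fisher information is at most the number of parameters, so the CR bound of \cite{SZ} is $O(d^2/M)$. In case (a) it is too small by a factor of order at least $d^{p-2}$, and $p$ grows exponentially with the number of nonlinear layers.

\section{Performance of a linear estimator}\label{sec:upper}

We prove here the upper bound in Theorem \ref{thm:main}.

Let $\cY_k\subset\mathcal H$ consist of the functions $Y(\hat x)$ with $Y$ a spherical harmonic of degree $k$. Let $\Pi_k$ be the orthogonal projection on $\cY_k$, and $D_k=\dim\cY_k$. If $(B_\alpha)_{\alpha\le D_k}$ is an orthonormal basis of the symmetric traceless $k$-tensors on $\R^d$, then
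\[
Y_\alpha(x)=\sqrt{\omega_k}\,\langle B_\alpha,\hat x^{\otimes k}\rangle,\qquad \omega_k=\frac{d(d+2)\cdots(d+2k-2)}{k!},
\]
is an orthonormal basis of $\cY_k$. We have $\sum_\alpha Y_\alpha^2=D_k$ and $D_k\sim\omega_k\sim d^k/k!$. Define the $M\times M$ matrix
\[
G_k(\mu,\nu)=D_k^{-1}\sum_\alpha Y_\alpha(x_\mu)Y_\alpha(x_\nu).
\]
Its diagonal entries equal $1$, and its other entries have second moment $1/D_k$.

Put $e_k=\E\|\Pi_kf\|^2$. Lemma \ref{lem:kernel} gives, for fixed $k\ge1$ and $n\ge0$,
\begin{equation}\label{eq:ek}
e_k\to\xi_k,\qquad \E\Big\|f-\sum_{k\le n}\Pi_kf\Big\|^2\to\sum_{k>n}\xi_k .
\end{equation}
Call a degree $k\ge1$ \emph{active} if $\xi_k>0$ and either $k\ge2$ or $\gamma>0$. For active $k$, $\lambda_k$ is bounded. Every other term of the series in \eqref{eq:main} tends to zero uniformly in $K$.

Let $\Lambda=\E[yy^T\mid\hat x_1,\dots,\hat x_M]^{-1}$ and $T_k=\E\Tr(\Lambda G_k)$. Set
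\[
\hat f_k=\frac1{T_k}\sum_{\mu,\alpha}(\Lambda y)_\mu Y_\alpha(x_\mu)Y_\alpha,\qquad
\check f_k=\frac1M\sum_{\mu,\alpha}y_\mu Y_\alpha(x_\mu)Y_\alpha .
\]
Clearly $\E[\check f_k\mid\theta]=\Pi_kf$ and $\cV(\check f_k)\le CD_k/M$.

We also have $\E[\hat f_k\mid\theta]=\Pi_kf$. Indeed, this conditional mean is a bounded linear function of $\E[f(x)\mid\theta,\hat x]$, takes values in $\cY_k$, and commutes with orthogonal transformations. By Schur's lemma it is a multiple of $\Pi_kf$. Its trace on $\cY_k$ is $D_k$ by the definition of $T_k$, so the multiple is $1$.

Next, $\E\|\hat f_k\|^2=D_kT_k^{-2}\,\E[y^T\Lambda G_k\Lambda y]=D_k/T_k$. For active $k$, Lemma \ref{lem:trace} gives $T_k\sim M/(\Sigma(1+\lambda_k))$, and hence
\begin{equation}\label{eq:varhat}
\cV(\hat f_k)=D_k/T_k-e_k\sim v_k .
\end{equation}

Fix $n$ and define $g$ degree by degree. For active $k\le n$, use $t_k\hat f_k$ with $t_k=K\lambda_k/(1+K\lambda_k)$. In degree $0$, and in degree $1$ if $\gamma=0$, use $\check f_k$. In all other degrees use zero. An active degree contributes
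\[
(1-t_k)^2e_k+t_k^2\,\cV(\hat f_k)/K=\frac{\xi_k}{1+K\lambda_k}+o(1)
\]
to $\cB+\cV/K$, uniformly in $K$. By \eqref{eq:ek}, everything else contributes $\sum_{k>n}\xi_k+o(1)$. Letting $n\to\infty$ after $d\to\infty$ proves the upper bound.

\section{Proof of the main theorems}\label{sec:proofs}

Write $W=W^{(1)}$, $N=N_1$ and $f(x)=\Phi(Wx/\sqrt d)$. The function $\Phi:\R^N\to\R$ is determined by the upper layers, and conditioning on $\Phi$ means conditioning on these layers. For $z\sim\mathcal N(0,I_N)$, expand
\[
\Phi(rz)=\sum_{k\ge0}H_k(\Phi_k(r);z),\qquad \Phi_k=\Phi_k(1),
\]
with symmetric tensors $\Phi_k(r)$. We identify $(\R^{N\times d})^{\otimes k}$ with $(\R^N)^{\otimes k}\otimes(\R^d)^{\otimes k}$. For a symmetric $k$-tensor $\Psi$ on $\R^N$, define
\begin{equation}\label{eq:U}
\mathcal U_k(\Psi)=D_k^{-1/2}\sum_\alpha H_k(\Psi\otimes B_\alpha;W)\,Y_\alpha\ \in\cY_k .
\end{equation}
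Then $\E_W\|\mathcal U_k(\Psi)\|^2=|\Psi|^2$. By Lemma \ref{lem:kernel}, $\E\|\mathcal U_k(\Phi_k)-\Pi_kf\|^2\to0$ for $k\ge1$.

\subsection{Proof of Theorem \ref{thm:main}}

The lower bound rests on the following statement. It allows us to move the target by $o(1)$, which hardly changes the bias, before computing a posterior mean whose squared norm is of order $M/d^k$.

\begin{proposition}\label{prop:key}
For every active $k$ there is a $\cY_k$-valued function $U$ of $\theta$ such that
\[
\E\|U-\Pi_kf\|^2\to0,\qquad
\E\big\|\E[U\mid Z,\Phi]\big\|^2\sim\frac{\xi_k\lambda_k}{1+\lambda_k}.
\]
\end{proposition}

\paragraph{Reduction to Proposition \ref{prop:key}.}
Let $g=g(Z,\Phi)$, and put $g_k=\Pi_kg$ and $\bar g_k=\E[g_k\mid\theta]$. Define
\[
e=\E\|U\|^2,\qquad s=\E\|\E[U\mid Z,\Phi]\|^2/e,\qquad t=\E\langle g_k,U\rangle/e .
\]
The Cauchy--Schwarz inequality gives $\E\|\bar g_k-U\|^2\ge e(1-t)^2$ and $\E\|g_k\|^2\ge et^2/s$. Since $U$ is a function of $\theta$ and $K\ge1$,
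\begin{align*}
\E\|\bar g_k-U\|^2+\frac{\cV(g_k)}K
&=\Big(1-\frac1K\Big)\E\|\bar g_k-U\|^2+\frac1K\E\|g_k-U\|^2\\
&\ge e\Big[(1-t)^2+\frac{t^2(1-s)}{Ks}\Big]\ \ge\ \frac{e}{1+Ks/(1-s)} .
\end{align*}
Here $e\to\xi_k$ and $s/(1-s)\sim\lambda_k$. So the last expression is $\xi_k/(1+K\lambda_k)+o(1)$, uniformly in $K$ and $g$. Replacing $U$ by $\Pi_kf$ changes the square root of the left side by at most $(\E\|U-\Pi_kf\|^2)^{1/2}=o(1)$. We sum over active $k\le n$, use the orthogonality of the spaces $\cY_k$, and let $n\to\infty$. With Section \ref{sec:upper}, this proves Theorem \ref{thm:main}. \qed

\paragraph{Setup for the proposition.}
Let $\eta=M/d^2\le d^{-\delta}$, $Q_{\mu\nu}=x_\mu\cdot x_\nu/d$ and $r_\mu=|x_\mu|/\sqrt d$. The event
\[
\Omega=\Big\{\max_{\mu,\nu}|Q_{\mu\nu}-\delta_{\mu\nu}|\le d^{-1/2}\log d\Big\}
\]
has $\mathbb P(\Omega^c)=O(d^{-A})$ for every $A$. We fix $X\in\Omega$. All relations $\prec$ in this section are uniform in such $X$.

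Write $\E_0$ for expectation given $(X,\Phi)$. Variances and cumulants below are taken under $\E_0$. Regard $f_\mu=\Phi(Wx_\mu/\sqrt d)$ as a function of $W$. For $\bmu\in[M]^j$, let $f_\bmu$ stand for the list $f_{\mu_1},\dots,f_{\mu_j}$. Put
\[
S=\se^{-2}\,\E_0[\varepsilon\mid y],\qquad \cJ=\E_0SS^T,\qquad\text{so that } 0\preceq\cJ\preceq\se^{-2}I .
\]
The matrix $\cJ$ is the Fisher information of the law of $y$ given $(X,\Phi)$, with respect to translations.

For a smooth function $u(W)$ and an independent copy $W'$ of $W$, define
\[
\Gamma_\mu u(W)=\int_0^1\big\langle\E_{W'}(\nabla u)(tW+\sqrt{1-t^2}\,W'),\nabla f_\mu(W)\big\rangle dt,\qquad
\Gamma_\bmu=\Gamma_{\mu_j}\cdots\Gamma_{\mu_1}.
\]
These operators preserve smoothness. Finally, for $m\ge1$ let
\[
c^{(m)}_\bmu=\nabla_V^m\,\kappa\big(f_{\mu_1}(W+V),\dots,f_{\mu_j}(W+V)\big)\big|_{V=0}\ \in(\R^{N\times d})^{\otimes m}.
\]
We use three lemmas, which are proved after the proposition.

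\begin{lemma}\label{lem:exp}
For every $J\ge1$ there is $C=C(J,\se)$ such that, for every smooth $u$,
\[
\E_0\Big(\E_0[u\mid y]-\E_0u-\sum_\mu\kappa(u,f_\mu)S_\mu\Big)^2
\le C\sum_{j=2}^J\sum_{\bmu\in[M]^j}\kappa(u,f_\bmu)^2+C\sum_{\bmu\in[M]^J}\Var(\Gamma_\bmu u).
\]
\end{lemma}

\begin{lemma}\label{lem:tree}
For fixed $j,m,k\ge1$:
\begin{enumerate}
\item[(i)] $\sum_{\bmu\in[M]^j}|c_\bmu^{(m)}|^2\prec M\eta^{j-1}$.
\item[(ii)] $\sum_\nu\Var(\Gamma_\nu f_\mu)\prec\eta$.
\item[(iii)] If $u$ is a polynomial of degree at most $k$ in $W$, with coefficients depending on $\Phi$ and $\E_0u^2\prec1$, then $\sum_{\bmu\in[M]^j}\E_0(\Gamma_\bmu u)^2\prec d^{2k}\eta^j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:span}
Fix $J,m\ge1$. There is a subspace $\cE_m\subset(\R^N)^{\otimes m}$ of dimension at most $(\log d)^C$, depending measurably on $\Phi$ and not on $X$, with the following property. For all $j\le J$, $\bnu\in[M]^j$ and $A>0$,
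\[
\operatorname{dist}\big(c_\bnu^{(m)},\ \cE_m\otimes(\R^d)^{\otimes m}\big)\prec d^{-A}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Fix an integer $J\ge3k/\delta$.

\emph{Step 1: the modified target.} Let $\mathcal I$ be the span of the symmetrizations of $E\otimes E'$, where $1\le m<k$, $E\in\cE_m$, and $E'\in(\R^N)^{\otimes(k-m)}$ is arbitrary. Let $\Theta$ be the orthogonal projection of $\Phi_k$ on $\mathcal I$, and set
\[
\Psi=\Phi_k-\Theta,\qquad U=\mathcal U_k(\Psi).
\]
This is a function of $\theta$ alone. For $k=1$ we have $\Theta=0$. We claim that $|\Theta|\prec d^{-1/2}$ for $k\ge2$.

For a symmetric $k$-tensor $T$, let
\begin{equation}\label{eq:tau}
\tau(T)=\max_{1\le r<k}\ \sup\big\{\langle T,E\otimes E'\rangle:\ E\in(\R^N)^{\otimes r},\ E'\in(\R^N)^{\otimes(k-r)},\ |E|=|E'|=1\big\}.
\end{equation}
Take such $E,E'$ and independent standard Gaussian vectors $z,z'$. Let $h_i=H_{r-1}(E_{i,\cdot};z)$ and $h_i'=H_{k-r-1}(E'_{i,\cdot};z')$. Then $\E|h|^2|h'|^2\le1$, and \eqref{eq:herm} gives
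\[
\E_{z,z'}\Big[h^T\,\nabla^2\Phi\Big(\frac{z+z'}{\sqrt2}\Big)h'\Big]=C_{k,r}\langle\Phi_k,E\otimes E'\rangle,\qquad C_{k,r}>0 .
\]
Hence $\tau(\Phi_k)^2\le C\,\E_z\|\nabla^2\Phi(z)\|_\op^2\prec1/d$, by Lemma \ref{lem:deriv}.

The polynomial $\langle\Theta,z^{\otimes k}\rangle$ is a sum of at most $\sum_{m<k}\dim\cE_m$ products of two forms of positive degree. Lemma \ref{lem:alg} therefore gives
\[
|\Theta|^2=\langle\Theta,\Phi_k\rangle\le(\log d)^C\,\tau(\Phi_k)\,|\Theta| .
\]
This proves the claim, and with it $\E\|U-\Pi_kf\|^2\to0$.

\emph{Step 2: the higher cumulants.} Let $u_\alpha=H_k(\Psi\otimes B_\alpha;W)$. For $s\in\R^M$ and $V$ near zero, put $\chi(s,V)=\log\E_0\exp(i\sum_\mu s_\mu f_\mu(W+V))$. By \eqref{eq:herm},
\[
\frac{\E_0[u_\alpha e^{i\sum s_\mu f_\mu}]}{\E_0[e^{i\sum s_\mu f_\mu}]}
=\frac1{\sqrt{k!}}\big\langle\Psi\otimes B_\alpha,\ e^{-\chi}\nabla_V^ke^{\chi}\big\rangle\Big|_{V=0}.
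\]
Expand the right side by the chain rule, and differentiate in $s_{\mu_1},\dots,s_{\mu_j}$ at $s=0$. Since $\chi(0,V)=0$ and $\Psi\otimes B_\alpha$ is symmetric, we obtain
\begin{equation}\label{eq:split}
\sqrt{k!}\,\kappa(u_\alpha,f_\bmu)=\langle\Psi\otimes B_\alpha,c_\bmu^{(k)}\rangle
+\sum\big\langle\Psi\otimes B_\alpha,\ c^{(m_1)}_{\bnu_1}\otimes\dots\otimes c^{(m_r)}_{\bnu_r}\big\rangle .
\end{equation}
The sum has boundedly many terms. In each, $r\ge2$, the $m_i\ge1$ add up to $k$, and the $\bnu_i$ are nonempty sublists of $\bmu$.

Such a term would vanish if its first factor belonged to $\cE_{m_1}\otimes(\R^d)^{\otimes m_1}$, because $\Psi\perp\mathcal I$. The other factors have norm $\prec\sqrt M$ by Lemma \ref{lem:tree}(i), and $|\Psi|\prec1$. By Lemma \ref{lem:span}, for $j\le J$ the sum in \eqref{eq:split} is thus $\prec d^{-A}$ for every $A$. For the first term we use Bessel's inequality in $\alpha$ and Lemma \ref{lem:tree}(i). This gives
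\begin{equation}\label{eq:high}
\frac1{D_k}\sum_\alpha\sum_{\bmu\in[M]^j}\kappa(u_\alpha,f_\bmu)^2\prec\frac{M\eta^{j-1}}{d^k},\qquad 2\le j\le J .
\end{equation}

\emph{Step 3: the linear term.} Since $f_\mu=\sum_mH_m(\Phi_m(r_\mu)\otimes\hat x_\mu^{\otimes m};W)$,
\[
\kappa(u_\alpha,f_\mu)=b_\mu\,\omega_k^{-1/2}Y_\alpha(x_\mu),\qquad b_\mu=\langle\Psi,\Phi_k(r_\mu)\rangle .
\]
Let $\ell=D_k^{-1/2}\sum_{\alpha,\mu}\kappa(u_\alpha,f_\mu)S_\mu Y_\alpha$. Apply Lemma \ref{lem:exp} to each $u_\alpha$. By \eqref{eq:high} and Lemma \ref{lem:tree}(iii),
\[
\E_0\big\|\E_0[U\mid y]-\ell\big\|^2\prec M\eta\,d^{-k}+d^{2k}\eta^J .
\]
By the choice of $J$, the expectation of the left side is $o(M/d^k)$, uniformly in $X\in\Omega$.

With $b=\operatorname{diag}(b_\mu)$, we have $\E_0\|\ell\|^2=\omega_k^{-1}\Tr(b\cJ bG_k)$. Step 1 and Lemma \ref{lem:kernel}(a) show that $\max_\mu|b_\mu-\xi_k|\to0$ in every $L^q$, uniformly in $X\in\Omega$. We now average over $X$. Then $\E|1_\Omega b\cJ b-\xi_k^2\cJ|^2=o(M)$, while $\E|G_k|^2=O(M)$ because $k$ is active. By Lemma \ref{lem:trace},
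\[
\E\big[1_\Omega\|\ell\|^2\big]=\frac{\xi_k^2\,\E\Tr(\cJ G_k)+o(M)}{\omega_k}\sim\frac{\xi_k\lambda_k}{1+\lambda_k},
\]
which is of order $M/d^k$. Finally, $U$ is independent of $X$, so $\Omega^c$ contributes at most $\mathbb P(\Omega^c)\E\|U\|^2=o(M/d^k)$.
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Let $\bar F:\R^M\to\mathbb C$ be bounded together with each of its derivatives. We evaluate it at $(f_1,\dots,f_M)$. The Gaussian covariance identity states that
\[
\E_0[u\bar F]=\E_0u\;\E_0\bar F+\sum_\mu\E_0[\Gamma_\mu u\;\partial_\mu\bar F].
\]
Iterating it gives
\begin{equation}\label{eq:iter}
\E_0[u\bar F]=\sum_{j=0}^J\sum_{\bmu\in[M]^j}\E_0\Gamma_\bmu u\;\E_0\partial_\bmu\bar F
+\sum_{\bmu\in[M]^J}\E_0\big[(\Gamma_\bmu u-\E_0\Gamma_\bmu u)\,\partial_\bmu\bar F\big].
\end{equation}
Take $\bar F(w)=e^{is\cdot w}$, divide by $\E_0\bar F$, and compare Taylor coefficients at $s=0$. As $J$ is arbitrary, this yields
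\begin{equation}\label{eq:cum}
\kappa(u,f_\bmu)=\sum_{\pi}\E_0\Gamma_{\pi\bmu}u ,
\end{equation}
where $\pi$ runs over the $j!$ permutations of the positions in $\bmu$. So $\E_0\Gamma_\bmu u$ may be replaced by $\kappa(u,f_\bmu)/j!$ in the first sum of \eqref{eq:iter}.

Now let $F$ be bounded and measurable, and take $\bar F(w)=\E_\varepsilon F(w+\varepsilon)$. Then $\E_0[u\bar F]=\E_0[uF(y)]$ and $\E_0\partial_\mu\bar F=\E_0[S_\mu F(y)]$. Bessel's inequality for Hermite polynomials in $\varepsilon$ gives
\[
\sum_{\bmu\in[M]^j}|\partial_\bmu\bar F(w)|^2\le j!\,\se^{-2j}\,\E_\varepsilon F(w+\varepsilon)^2 .
\]
Move the terms $j=0,1$ of \eqref{eq:iter} to the left, and apply the Cauchy--Schwarz inequality to the others. The supremum over $F$ with $\E_0F(y)^2\le1$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Consider a tree $\sT$ with a smooth function $F_v$ at each vertex $v$. Its \emph{contraction} $\cC_\sT$ is obtained by placing $\nabla^{\deg v}F_v(W^v)$ at $v$ and contracting one pair of indices along each edge. It is a scalar function of the arguments $(W^v)$.

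For $\bmu\in[M]^j$, the function $\Gamma_\bmu u(W)$ is a sum of $j!$ terms of the form
\begin{equation}\label{eq:treerep}
\int\E_0\big[\cC_\sT(W^0,\dots,W^j)\mid W\big]\,d\varpi ,\qquad F_0=u,\quad F_v=f_{\mu_v}\ (v\ge1).
\end{equation}
Each $W^v$ is a linear combination of $W$ and independent copies of it, with a coefficient vector of norm one. The measure $\varpi$ on these coefficients is positive and has mass at most one. Neither $\sT$ nor $\varpi$ depends on the functions.

This follows by induction. A further operator $\Gamma_\mu$ differentiates one vertex, which produces a coefficient in $[0,1]$. It substitutes $tW+\sqrt{1-t^2}\,W'$ for $W$. It then joins that vertex to a new leaf, which carries $f_\mu$ and has argument $W$.

Suppose that a tree has $j$ vertices, carrying $f_{\mu_1},\dots,f_{\mu_j}$. Put $z^v=W^vx_{\mu_v}/\sqrt d$. Since $\nabla^sf_{\mu_v}(W^v)=\nabla^s\Phi(z^v)\otimes(x_{\mu_v}/\sqrt d)^{\otimes s}$, we have
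\[
\cC_\sT=\phi_\sT(z^1,\dots,z^j)\prod_{\{v,v'\}\in\sT}Q_{\mu_v\mu_{v'}},
\]
where $\phi_\sT$ is the contraction with $\Phi$ at every vertex. For $m\ge1$, Lemma \ref{lem:deriv} gives
\begin{equation}\label{eq:w}
|\nabla^m\cC_\sT|\prec w_\sT(\bmu):=d^{-(j-1)/2}\prod_{\{v,v'\}\in\sT}|Q_{\mu_v\mu_{v'}}| ,
\end{equation}
where the derivative is in all the arguments $W^v$. On $\Omega$ we have $\max_\mu\sum_\nu Q_{\mu\nu}^2\prec M/d$. Summing over one leaf at a time, we get $\sum_\bmu w_\sT(\bmu)^2\prec M\eta^{j-1}$.

For (i), apply \eqref{eq:cum} and \eqref{eq:treerep} to the translated functions $f_\mu(\cdot+V)$, the first of which plays the role of $u$. The cumulant is then a bounded sum of averages of $\cC_\sT(W^1+V,\dots,W^j+V)$, and \eqref{eq:w} applies.

For (ii), \eqref{eq:w} with two vertices gives $|\nabla\Gamma_\nu f_\mu|\prec d^{-1/2}|Q_{\mu\nu}|$. We conclude by the Gaussian Poincar\'e inequality.

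For (iii), a term in \eqref{eq:treerep} vanishes unless the vertex $0$ has degree $s\le k$. Removing this vertex leaves trees $\sT_1,\dots,\sT_s$ with sizes $j_1+\dots+j_s=j$, and
\[
|\cC_\sT|\le|\nabla^su(W^0)|\prod_{i\le s}|\nabla\cC_{\sT_i}| .
\]
We have $\E_0|\nabla^su|^2\le k^s\E_0u^2$, so $|\nabla^su|\prec1$ by hypercontractivity. The sum of the squares over $\bmu$ is therefore $\prec\prod_iM\eta^{j_i-1}=d^{2s}\eta^j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:span}]
By the product rule, $c^{(m)}_\bnu$ is a sum over maps $\pi:[m]\to[j]$ of tensors
\[
t\otimes\bigotimes_{i\le m}\big(x_{\nu_{\pi(i)}}/\sqrt d\big).
\]
Up to the order of its indices, $t\in(\R^N)^{\otimes m}$ is the joint cumulant of the tensors $\nabla^{|\pi^{-1}(v)|}\Phi(Wx_{\nu_v}/\sqrt d)$, $v\le j$.

Let $I+\Delta$ be the submatrix of $Q$ indexed by the distinct entries of $\bnu$. Then $t=t(\Delta)$. The function $t(\cdot)$ is determined by $\Phi$, $j$, $\pi$ and the pattern of equalities in $\bnu$. For a given $\Phi$, there are boundedly many such functions.

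The cumulant is a fixed polynomial in moments of the form $\E_z[F(z)\,\mathcal L_\Delta(z)]$. Here $z$ is a family of independent standard Gaussian vectors in $\R^N$. The function $F$ is a tensor product of derivatives of $\Phi$, of orders zero or more, and $\E_z|F|^2\prec1$ by Lemmas \ref{lem:deriv} and \ref{lem:kernel}. The factor $\mathcal L_\Delta$ is the density of $\mathcal N(0,I+\Delta)^{\otimes N}$ relative to $\mathcal N(0,I)^{\otimes N}$.

This density extends holomorphically to small complex symmetric $\Delta$. Diagonalizing the real matrix $\Delta$ shows that, for $\zeta\in\mathbb C$ with $|\zeta|\le2$,
\[
\E_z|\mathcal L_{\zeta\Delta}|^2=\det(I-|\zeta|^2\Delta^2)^{-N/2}\le e^{C\log^2d},
\]
because $|\Delta|\le Jd^{-1/2}\log d$ and $N=O(d)$. Thus $\sup_{|\zeta|\le2}|t(\zeta\Delta)|\prec e^{C\log^2d}$.

Let $n=\lceil\log^3d\rceil$. By Cauchy's estimate, the distance between $t(\Delta)$ and its Taylor polynomial of degree $n$ at $\Delta=0$ is $\prec2^{-n}e^{C\log^2d}$. This is $O(d^{-A})$ for every $A$. The Taylor polynomial has at most $(n+1)^{J^2}$ coefficients, and they do not depend on $X$. We let $\cE_m$ be the span of these coefficients, over all the functions $t(\cdot)$.
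\end{proof}

\subsection{Proofs of the corollaries and of Theorem \ref{thm:unb}}

\begin{proof}[Proof of Corollary \ref{cor:front}]
Fix $s>0$ and take $K=s/\lambda_k$, which tends to infinity. The terms $m<k$ in \eqref{eq:main} tend to zero, and the terms $m>k$ tend to $\xi_m$. Since $v_k\lambda_k=\xi_k$,
\[
\cB(g)\ge R_K-\frac{\cV(g)}K\ge\xi_k\Big(\frac1{1+s}-\frac{t^2}s\Big)+\sum_{m>k}\xi_m-o(1).
\]
The supremum of the bracket over $s>0$ is $(1-t)^2$. By \eqref{eq:ek} and \eqref{eq:varhat}, the estimator $\sum_{m<k}\check f_m+t\hat f_k$ gives equality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ens}]
Let $g(Z)=K^{-1}\sum_ig_i(Z)$. The sets $Z_i$ are independent given $\theta$, so the error equals $\cB(g)+K^{-2}\sum_i\cV(g_i)$. By convexity of $\cV$ this is at least $\cB(g)+\cV(g)/K$, with equality when all the $g_i$ coincide. The infimum is therefore $R_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unb}]
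Both lower bounds follow from Corollary \ref{cor:front}, applied along subsequences. For (a), take $k=p$ and any $t<1$. For (b), take $t=0$ and arbitrarily large $k$ with $\xi_k>0$.

We now construct the unbiased estimator in (a). Write the polynomial $f$ as $h+h'$. Here $h$ is a homogeneous harmonic polynomial of degree $p$. The part $h'$ belongs to the space $\mathcal F$ of polynomials of degree at most $p$ spanned by products of powers of $|x|^2$ with harmonic polynomials of degree less than $p$. This space is orthogonal to $h$ and to $\cY_p$, and its dimension is $O(d^{p-1})$.

We have $h(x)=|x|^p\,\Pi_pf(x)/\E|x|^p$. So $|x|^p\hat f_p(x)/\E|x|^p$ is unbiased for $h$. Its variance is $\cV(\hat f_p)\,\E|x|^{2p}/(\E|x|^p)^2\sim v_p$.

Let $(\psi_i)$ be an orthonormal basis of $\mathcal F$. Then $M^{-1}\sum_{\mu,i}y_\mu\psi_i(x_\mu)\psi_i$ is unbiased for $h'$. Its variance is at most $M^{-1}\sum_i(\E y_1^4\,\E\psi_i^4)^{1/2}$, which is $O(d^{p-1}/M)$ by hypercontractivity. The sum of the two estimators has the required properties.
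\end{proof}

\subsection{An auxiliary lemma}

The next lemma needs no bound on the individual products, which may cancel to a large extent. This is what allowed us to project exactly in Step 1 of the proof of Proposition \ref{prop:key}. Recall the definition \eqref{eq:tau} of $\tau$.

\begin{lemma}\label{lem:alg}
Let $\Theta$ and $T$ be symmetric tensors of order $k\ge2$ on $\R^N$. Suppose that $\langle\Theta,z^{\otimes k}\rangle=\sum_{i=1}^np_i(z)p_i'(z)$, where all $p_i,p_i'$ are homogeneous of positive degree. Then
\[
|\langle\Theta,T\rangle|\le C_k(2n+1)^{k-1}\,\tau(T)\,|\Theta| .
\]
\end{lemma}

\begin{proof}
Extend the pairing bilinearly to complex tensors, and set
\[
h(z)=\sum_{i=1}^N\langle\Theta_{i,\cdot},z^{\otimes(k-1)}\rangle\,\langle T_{i,\cdot},\bar z^{\otimes(k-1)}\rangle,\qquad z\in\mathbb C^N .
\]
For a standard complex Gaussian vector $z$, Wick's formula gives $\E h=(k-1)!\langle\Theta,T\rangle$ and
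\[
\E|h-\E h|^2=\sum_{r=1}^{k-1}C_{k,r}\,|\Theta\otimes_rT|^2\le C_k\,\tau(T)^2|\Theta|^2 ,
\]
where $\otimes_r$ contracts $r$ pairs of indices.

Let $G$ be an $N\times(2n+1)$ standard complex Gaussian matrix. On the unit sphere of $\mathbb C^{2n+1}$, define $q(c)=h(Gc)-|c|^{2k-2}\E h$. The $2n$ homogeneous equations $p_i(Gc)=p_i'(Gc)=0$ have a solution on this sphere. At that point the gradient of $\sum_ip_ip_i'$ vanishes at $Gc$, so $h(Gc)=0$. Hence $\sup|q|\ge|\E h|$ for every $G$.

On the other hand, $q$ is a form of bidegree $(k-1,k-1)$ in $(c,\bar c)$. These forms make up a unitarily invariant space of functions on the sphere, of dimension at most $(2n+1)^{2k-2}$. For the uniform probability measure, the reproducing kernel of this space is constant on the diagonal and equal to the dimension. Therefore
\[
|\E h|^2\le\sup|q|^2\le(2n+1)^{2k-2}\int|q(c)|^2\,dc .
\]
For each unit vector $c$, the vector $Gc$ is standard complex Gaussian. Taking the expectation over $G$ finishes the proof.
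\end{proof}

\appendix

\section{Derivatives of a random network}

Let $N'=N_{L-1}$ and $a=(W^{(L)})^T$. Then $\Phi(z)=a\cdot h(z)/\sqrt{N'}$, where $h$ is the last hidden layer. For a tree $\sT$ on $j$ vertices, $\phi_\sT(z^1,\dots,z^j)$ denotes its contraction with $\Phi$ at every vertex.

\begin{lemma}\label{lem:deriv}
Let $z^1,\dots,z^j\in\R^N$ be jointly independent of the upper layers, with $\|z^v\|_\infty\prec1$. Then, for fixed $m\ge1$,
\[
|\nabla^m\phi_\sT(z^1,\dots,z^j)|\prec d^{-(j-1)/2},\qquad
\|\nabla^2\Phi(z^1)\|_\op\prec d^{-1/2},\qquad\|\nabla h(z^1)\|_\op\prec1 .
\]
\end{lemma}

\begin{proof}
Call a vector \emph{tame} if it is built from $z^1,\dots,z^j$ and $a$ by a fixed finite sequence of the following operations:
\begin{enumerate}
\item[(1)] applying a fixed smooth function, coordinatewise, to vectors of the same layer;
\item[(2)] multiplying by $A$, where $A$ is $W^{(l)}/\sqrt{N_{l-1}}$ or its transpose and $1<l<L$.
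\end{enumerate}
Note that $\|A\|_\op\prec1$. We claim that every tame vector $b$ satisfies
\begin{equation}\label{eq:tame}
\|b\|_\infty\prec1,\qquad \|\nabla^mb\|_\op:=\sup_{|w|=1}|\nabla^m(w\cdot b)|\prec1\quad(m\ge1),
\end{equation}
where the derivatives are in $(z^1,\dots,z^j)$.

Let a prime indicate that one row or one column of one of the matrices has been resampled. We show by induction on the construction that $\|b\|_\infty\prec1$ and $|b-b'|\prec1$, uniformly in the choice of the row or column. Operation (1) preserves both bounds, by the mean value theorem.

For operation (2), first resample row $i$ of $A$. The original row $A_i$ is independent of $b'$, so
\[
|(Ab)_i|\le|A_i\cdot b'|+|A_i|\,|b-b'|\prec1 .
\]
For a general resampling, write $Ab-A'b'=A'(b-b')+(A-A')b$. The first term has norm $\prec1$. The second is zero unless $A$ itself was changed. If row $i$ was changed, its only nonzero entry is $(Ab)_i-A_i'\cdot b\prec1$. If column $i$ was changed, it is $b_i$ times a vector of norm $\prec1$. This proves the first bound in \eqref{eq:tame}.

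The second bound is clearly preserved by (2). Under (1), the chain rule writes $\nabla^mb_i$ as a bounded sum of terms $\varphi_i\,\nabla^{m_1}b^1_i\otimes\dots\otimes\nabla^{m_r}b_i^r$, up to the order of the indices. Here the $b^s$ are earlier vectors and $\max_i|\varphi_i|\prec1$. As $i$ varies, the Gram matrix of these tensor products is the Hadamard product of the Gram matrices of the factors. The operator norm is submultiplicative under Hadamard products, so \eqref{eq:tame} follows.

The vectors $h(z^v)$ and $\sqrt{N'}\,\nabla\Phi(z^v)$ are tame, the latter by backpropagation. This gives the last two assertions. By the chain rule, $\sqrt{N'}\,\nabla^{s+1}\Phi(z^v)[\,\cdot\,,b^1,\dots,b^s]$ is tame whenever $b^1,\dots,b^s$ are tame vectors of the first layer. Root $\sT$ at $v$ and contract from the leaves towards the root. This shows that $(N')^{j/2}\nabla_{z^v}\phi_\sT$ is tame. By \eqref{eq:tame}, a tame vector satisfies $|\nabla^{m-1}b|\prec\sqrt d$ for all $m\ge1$, and the first assertion follows.
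\end{proof}

\section{The limiting kernel and the Fisher information}

\begin{lemma}\label{lem:kernel}
For standard Gaussian $z$ and $x$, every moment of $\Phi(z)$ and of $f(x)$ is bounded in $d$. Moreover:
\begin{enumerate}
\item[(a)] In every $L^q$, $|\Phi_k|^2\to\xi_k$ for $k\ge1$, and $\sum_{k\ge1}|\Phi_k|^2\to\sum_{k\ge1}\xi_k$. Uniformly in $r\in[1/2,2]$, $\sum_k|\Phi_k(r)-\Phi_k|^2\prec(r-1)^2$.
\item[(b)] $\E\|\Pi_kf-\mathcal U_k(\Phi_k)\|^2\to0$ for $k\ge1$, and \eqref{eq:ek} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Given one layer, the preactivations of the next are Gaussian and i.i.d.\ across neurons. Induction over the layers gives the moment bounds. For standard Gaussian vectors $z,z'$ with correlation $\rho\in[0,1]$, it also gives the law of large numbers $h(z)\cdot h(z')/N'\to\cK(\rho)$ in $L^1$.

(a) Let $\Xi=\Cov_{z,z'}(h(z),h(z'))$. This matrix is independent of $a$, and
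\[
\sum_{k\ge1}|\Phi_k|^2\rho^k=a^T\Xi a/N' .
\]
The Poincar\'e inequality and Lemma \ref{lem:deriv} give $\|\Xi\|_\op\prec1$. So the right side differs by $o(1)$ in probability from $\Tr\Xi/N'$, which converges to $\cK(\rho)-\cK(0)$. Apply the continuity theorem for generating functions along almost surely convergent subsequences. It gives convergence in probability of each coefficient, and the moment bounds upgrade this to $L^q$.

Next, $\frac{d}{dr}\Phi(rz)=a\cdot(\nabla h(rz)z)/\sqrt{N'}$. The vector $\nabla h(rz)z$ is independent of $a$ and has norm $\prec\sqrt d$. Thus $\Phi(rz)-\Phi(z)\prec|r-1|$, and Parseval's identity completes (a).

(b) By the last estimate and the moment bounds, $f(x)$ is within $o(1)$ in mean square of
\[
\Phi(W\hat x)=\Phi_0+\sum_{k\ge1}H_k(\Phi_k\otimes\hat x^{\otimes k};W).
\]
By \eqref{eq:U}, $\mathcal U_k(\Phi_k)(x)=H_k(\Phi_k\otimes B(x);W)$, where $B(x)=D_k^{-1/2}\sum_\alpha Y_\alpha(x)B_\alpha$. This tensor has norm one, and $\langle B(x),\hat x^{\otimes k}\rangle=(D_k/\omega_k)^{1/2}\to1$. Hence
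\[
\E\Big\|f-\Phi_0-\sum_{k=1}^n\mathcal U_k(\Phi_k)\Big\|^2\to\sum_{k>n}\xi_k .
\]
Apply $\Pi_k$, or $I-\Pi_0$, and let $n\to\infty$. We obtain the first claim, $e_k\to\xi_k$, and $\E\|f-\Pi_0f\|^2\to\sum_{k\ge1}\xi_k$. These imply \eqref{eq:ek}.
\end{proof}

\begin{lemma}\label{lem:trace}
For active $k$, both $\E\Tr(\Lambda G_k)$ and $\E\Tr(\cJ G_k)$ are asymptotic to $M/(\Sigma(1+\lambda_k))$.
\end{lemma}

\begin{proof}
For a random $M\times M$ matrix $A$, let $\|A\|_\av^2=\E|A|^2/M$. Put $\Lambda_0=(\Sigma_0I+\xi_1G_1)^{-1}$, and note that $G_1(\mu,\nu)=\hat x_\mu\cdot\hat x_\nu$.

We have $\E\Tr\Lambda_0/M\to1/\Sigma$. For $\gamma>0$ this is the Marchenko--Pastur theorem, whose equation for the Stieltjes transform is \eqref{eq:Sigma}. For $\gamma=0$ it holds because $G_1$ has rank at most $d=o(M)$.

This gives the assertion with $\Lambda_0$ in place of $\Lambda$ or $\cJ$. For $k\ge2$, use $\|G_k-I\|_\av^2\le M/D_k\to0$. For $k=1$, use $\xi_1\Lambda_0G_1=I-\Sigma_0\Lambda_0$ and \eqref{eq:Sigma}. Since $\|G_k\|_\av$ is bounded, it remains to show that $\|\Lambda-\Lambda_0\|_\av\to0$ and $\|\cJ-\Lambda_0\|_\av\to0$.

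We use the following fact. Suppose that
\begin{equation}\label{eq:pert}
A=\Sigma_0I+\xi'G_1+E+R\succeq\se^2I,
\end{equation}
where $\|E\|_\av\to0$, $\operatorname{rank}R\le1$, and $\xi'$ is independent of $X$ and tends to $\xi_1$ in $L^2$. Then $\|A^{-1}-\Lambda_0\|_\av\to0$. Indeed, $(\xi'-\xi_1)G_1$ tends to zero in $\|\cdot\|_\av$ if $\gamma>0$, and has rank $o(M)$ if $\gamma=0$. By the resolvent identity, $A^{-1}-\Lambda_0=E'+R'$ with $\|E'\|_\av\to0$ and $\operatorname{rank}R'=o(M)$. Splitting $\R^M$ into $\ker R'$ and its orthogonal complement gives $|A^{-1}-\Lambda_0|^2\le|E'|^2+C\operatorname{rank}R'$.

By rotation invariance of the law of $f$,
\[
\Lambda^{-1}=e_0G_0+e_1G_1+\big(\se^2+\E\|f-\Pi_0f-\Pi_1f\|^2\big)I+\sum_{m\ge2}e_m(G_m-I).
\]
The last sum has norm $O(\sqrt{M/D_2})$ in $\|\cdot\|_\av$, and $G_0$ has rank one. By \eqref{eq:ek}, this is of the form \eqref{eq:pert}.

For $\cJ$ we may discard $\Omega^c$, since $\cJ$ and $\Lambda_0$ have bounded operator norms. Let $A$ be the covariance matrix of $y$ under $\E_0$:
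\[
A_{\mu\nu}=\se^2\delta_{\mu\nu}+\sum_{m\ge1}\langle\Phi_m(r_\mu),\Phi_m(r_\nu)\rangle(\hat x_\mu\cdot\hat x_\nu)^m .
\]
By Lemma \ref{lem:kernel}(a), on $\Omega$ the off-diagonal entries of $A-|\Phi_1|^2G_1$ are $\prec1/d$. Its diagonal entries tend to $\Sigma_0$ in $L^2$, uniformly. As $M\le d^{2-\delta}$, the matrix $A$ is of the form \eqref{eq:pert} there.

Apply Lemma \ref{lem:exp} with $J=1$ and $u=f_\mu$, and use Lemma \ref{lem:tree}(ii). Since $y_\mu=\E_0[f_\mu\mid y]+\se^2S_\mu$, we get
\[
y-\E_0y=AS+\zeta,\qquad \E_0|\zeta|^2\prec M\eta .
\]
Multiply by $S^T$ and take $\E_0$. The left side becomes $\se^{-2}\E_0[(y-\E_0y)\varepsilon^T]=I$. Also $|\E_0\zeta S^T|^2\le\se^{-2}\E_0|\zeta|^2$, because $\cJ\preceq\se^{-2}I$. Hence $|\cJ-A^{-1}|^2\prec M\eta$, which completes the proof.
\end{proof}

\section{Sample sizes above the parameter count}

For completeness we include the standard information-theoretic argument used in Remark \ref{rem:sharp}; compare \cite{JVR}.

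\begin{lemma}\label{lem:cons}
Let Assumption \ref{as:1} hold and $N_l/d\to\beta_l\in(0,\infty)$ for $1\le l<L$. If $M/d^2\to\infty$, then $R_1\to0$.
\end{lemma}

\begin{proof}
Let $P=O(d^2)$ be the number of weights, and let $\theta'$ be a Gaussian copy of $\theta$ with coordinatewise correlation $\rho\in(0,1)$. The mutual information satisfies
\[
I(\theta;y\mid X)\le I(\theta;\theta')+I(\theta;y\mid X,\theta')
\le\frac P2\log\frac1{1-\rho^2}+\frac{M}{2\se^2}\E\|f_\theta-f_{\theta'}\|^2 .
\]
By the layerwise law of large numbers, the last expectation tends to zero when $d\to\infty$ and then $\rho\to1$. So $I(\theta;y\mid X)=o(M)$.

The information gained from each new sample is nonincreasing, and thus $I(\theta;y_{M+1}\mid Z,x_{M+1})\to0$. Let $\psi(w)=\E\tanh(w+\varepsilon_1)$. By Pinsker's inequality, the posterior variance of $\psi(f(x_{M+1}))$ tends to zero in mean. The function $\psi$ is continuous and strictly increasing, and $f(x_{M+1})$ has bounded fourth moments. The same conclusion therefore holds for $f(x_{M+1})$.
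\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{AH} T.~Ananyan and M.~Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. \emph{J. Amer. Math. Soc.}, 33, 2020.
\bibitem{BCNPS} J.~Barbier, F.~Camilli, M.-T.~Nguyen, M.~Pastore and R.~Skerk. Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
\bibitem{BHMM} M.~Belkin, D.~Hsu, S.~Ma and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 116, 2019.
\bibitem{BCP} B.~Bordelon, A.~Canatar and C.~Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}, 2020.
\bibitem{CTBB} F.~Camilli, D.~Tieplova, E.~Bergamin and J.~Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577.
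\bibitem{CKZ} H.~Cui, F.~Krzakala and L.~Zdeborov\'a. Bayes-optimal learning of deep random networks of extensive-width. \emph{ICML}, 2023.
\bibitem{dRBK} S.~d'Ascoli, M.~Refinetti, G.~Biroli and F.~Krzakala. Double trouble in double descent: Bias and variance(s) in the lazy regime. arXiv:2003.01054.
\bibitem{DS} A.~De and R.~Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.
\bibitem{DSH} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51, 2023.
\bibitem{DG} E.~Dyer and G.~Gur-Ari. Asymptotics of wide networks from Feynman diagrams. \emph{ICLR}, 2020.
\bibitem{GBD} S.~Geman, E.~Bienenstock and R.~Doursat. Neural networks and the bias/variance dilemma. \emph{Neural Comput.}, 4, 1992.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
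\bibitem{GY} E.~Golikov and G.~Yang. Non-Gaussian tensor programs. \emph{NeurIPS}, 2022.
\bibitem{JVR} H.~J.~Jeon and B.~Van Roy. An information-theoretic framework for deep learning. \emph{NeurIPS}, 2022.
\bibitem{LB} R.~C.~Liu and L.~D.~Brown. Nonexistence of informative unbiased estimators in singular problems. \emph{Ann. Statist.}, 21, 1993.
\bibitem{Low} M.~G.~Low. Bias-variance tradeoffs in functional estimation problems. \emph{Ann. Statist.}, 23, 1995.
\bibitem{NP} I.~Nourdin and G.~Peccati. Cumulants on the Wiener space. \emph{J. Funct. Anal.}, 258, 2010.
\bibitem{SW} T.~Schramm and A.~S.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022.
\bibitem{SZ} I.~Seroussi and O.~Zeitouni. Lower bounds on the generalization error of nonlinear learning models. arXiv:2103.14723.
\bibitem{ZDW} Y.~Zhang, J.~Duchi and M.~Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.}, 16, 2015.
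\end{thebibliography}

\end{document}
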